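# Age of Information for Multicast Transmission to Heterogeneous Devices: A Sharp Worst-Case Square-Root Law for Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract**—An access point (AP) multicasts status updates to Internet of Things (IoT) devices and drops each update when it starts the next one. For identical devices, Li, Zhou, and Chen found numerically that a well-chosen fixed deadline beats an exponentially distributed one. We ask which deadlines should be used when the devices differ. Service times are independent, have device-dependent distributions, and either lie in $[1,D]$ or are infinite. The *stretch* of a policy is the largest ratio, over the devices, between the average age of information (AoI) of a device and the minimum it could obtain with the AP to itself. In the worst case over device populations, the best fixed deadline has stretch exactly $D$, and the best shifted exponential deadline has stretch at least $(1-o(1))D/\ln D$. We prove that the best causal policy has worst-case stretch $\sqrt{2D/3}+1/2+o(1)$ as $D\to\infty$. The lower bound allows the AP to know all distributions and to use all acknowledgments. The upper bound is attained by independent power-law deadlines that depend only on $D$. If the AP may pause and resume updates instead of dropping them, the optimal worst-case stretch falls to $(1+o(1))\ln D$.

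## I. Introduction

Many IoT services send the same time-sensitive data to devices whose links differ widely. A roadside unit reports the state of a junction both to adjacent vehicles and to vehicles at the edge of its coverage. A factory controller addresses both broadband robots and narrowband sensors. With rateless coding, each device decodes after collecting enough symbols, so the delivery time of one update can vary across devices by orders of magnitude.

Freshness in such systems is measured by the *age of information* (AoI), the age of the newest update that a device holds [1]. The AP controls the AoI by deciding when to abandon an update for a fresh one. A short deadline starves the slow devices, while a long deadline keeps the fast devices waiting. We ask how much freshness the devices must lose by sharing one sequence of deadlines, and which deadline distribution makes this loss smallest.

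### A. Related Works

The authors in [2] analyzed the rule that ends a multicast update after $K$ acknowledgments (ACKs). Multihop networks and erasure channels were treated in [3] and [4], respectively. The closest work is that of Li, Zhou, and Chen [5], who combined this rule with a fixed or shifted exponential deadline. For identical devices with shifted exponential service times, they derived the average (peak) AoI and observed that the optimized fixed deadline is the better choice. Devices with different erasure probabilities were considered in [6], where the sum of the average AoIs is minimized through a Markov decision process. These studies do not bound the loss caused by heterogeneity.

For a single receiver, preemption under general service times was optimized in [7] and [8]. The authors in [9] showed that, without feedback, varying the blocklength can beat every constant blocklength, and reported small gains in average AoI. Constant-factor guarantees for stationary randomized policies are known when each transmission is addressed to one user [10].

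Our analysis also uses ideas from the theory of restarting randomized algorithms. Luby, Sinclair, and Zuckerman [11] determined the minimum mean completion time under restarts. They also showed that spending equal time on every time scale comes within a logarithmic factor of it for all distributions. Scaman [12] bounded this minimum from below by the harmonic mean of the running time. The logarithmic guarantee does not carry over to the average AoI when updates are dropped, because a transmission of length $x$ adds $x^2/2$ to the area under every device's AoI curve.

### B. Main Contributions

We consider independent service times in $[1,D]\cup\{\infty\}$ and compare each device with its own dedicated optimum. To the best of our knowledge, the following results are new.

- When updates are dropped, the optimal worst-case stretch lies between $\sqrt{2D/3}$ and $\sqrt{2D/3}+2$ for every $D>1$. It equals $\sqrt{2D/3}+1/2+O(\ln D/\sqrt D)$ as $D\to\infty$. A truncated Lomax (Pareto type II) deadline attains the upper bounds without ACKs or knowledge of the devices.

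- The two policy families of [5] are polynomially worse in the worst case, even when $K$ and the deadline parameter are tuned to the population.

- For each given population, every causal dropping policy is matched within a factor $5+\varepsilon$, at all devices simultaneously, by independent and identically distributed (i.i.d.) deadlines.

- When updates can be paused and resumed, the optimal worst-case stretch is $(1+o(1))\ln D$.

Section II gives the model. Sections III and IV treat dropped and paused updates, respectively. Section V evaluates the bounds, and Section VI concludes. The proofs are in the Appendix.

## II. System Model

An AP serves devices $n=1,\dots,N$. Device $n$ decodes update $j$ once that update has been transmitted for a time $T_{n,j}$, and then returns an instantaneous, error-free ACK. All $T_{n,j}$ are independent. Those of device $n$ are copies of a variable $T_n$ with cumulative distribution function $F_n$.

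We take the smallest possible service time as the time unit and assume
$$T_n\in[1,D]\cup\{\infty\},\qquad F_n(D)>0,$$
where $D>1$. The value $\infty$ represents a loss, including a service time beyond the largest one that the system supports. We call $(F_1,\dots,F_N)$ a *population*.

Under a *dropping policy*, update $j$ is generated at time $t_j$, with $t_1=0$. It is transmitted for a finite time $X_j=t_{j+1}-t_j$ and then dropped, so device $n$ receives it if and only if $T_{n,j}\le X_j$. The policy is causal: its decisions may depend on the population, on the ACKs received so far, and on an independent random seed. Idle periods and transmissions shorter than $1$ deliver nothing. The AP can replace them by continuing the previous update and ignoring any extra ACKs, so we take $X_j\ge1$.

Let $u_n(t)$ be the generation time of the newest update held by device $n$, with $u_n(0)=0$. The AoI is $\Delta_n(t)=t-u_n(t)$, and its average is
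$$\bar\Delta_n=\limsup_{\tau\to\infty}\frac{I_n(\tau)}{\tau},\qquad I_n(\tau)=\mathbb E\int_0^\tau\Delta_n(t)\,dt .$$
Let $\Delta_n^\star$ be the infimum of $\bar\Delta_n$ over dropping policies when device $n$ is the only device. The *stretch* of a policy is $\max_n\bar\Delta_n/\Delta_n^\star$. Our main object is
$$\rho_{\rm drop}(D)=\sup_{N,F_1,\dots,F_N}\ \inf_{\text{dropping policies}}\ \max_n\frac{\bar\Delta_n}{\Delta_n^\star}.\tag{1}$$

We record some sample-path relations. Fix $n$ and put $a_j=\Delta_n(t_j)$. Under a dropping policy,
$$\Delta_n(t_j+t)=t+a_j\mathbf 1\{t<T_{n,j}\},\qquad 0\le t\le X_j.\tag{2}$$
For a horizon $\tau$, let $J\le\tau+1$ be the number of updates generated before $\tau$. Let $\tilde X_j=\min\{X_j,\tau-t_j\}$ for $j\le J$, and $\tilde X_j=0$ for $j>J$. Integrating (2) and telescoping (2) give, respectively,
$$\int_0^\tau\Delta_n(t)\,dt=\sum_{j\le J}\Big(\tfrac12\tilde X_j^2+a_j\min\{T_{n,j},\tilde X_j\}\Big),\tag{3}$$
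$$\sum_{j\le J}a_j\mathbf 1\{T_{n,j}\le\tilde X_j\}=\tau-\Delta_n(\tau).\tag{4}$$

Let $Q_n(\tau)$ count the deliveries to device $n$ by time $\tau$. The integral in (3) is at least $\Delta_n(\tau)^2/2$. It is also at least $\tau^2/(2Q_n(\tau)+2)$, since the deliveries cut $[0,\tau]$ into $Q_n(\tau)+1$ intervals. Hence, if $\bar\Delta_n<\infty$, Jensen's inequality gives the standard bounds (cf. [10])
$$\mathbb E[\Delta_n(\tau)]=o(\tau),\qquad \liminf_{\tau\to\infty}\frac{\mathbb E[Q_n(\tau)]}{\tau}\ge\frac1{2\bar\Delta_n}.\tag{5}$$

## III. Analysis of Stretch with Dropped Updates

We first obtain an expression for the average AoI and two lower bounds that hold under arbitrary use of ACKs. We then apply them to specific deadline distributions and to (1).

### A. Average AoI of Memoryless Policies

A dropping policy is *memoryless* if the vectors $(X_j,T_{1,j},\dots,T_{N,j})$ are i.i.d. over $j$. The policies of [5] are of this type. They use $X=\min\{Y,T_N(K)\}$, where $Y$ is an independent deadline and $T_N(K)$ is the $K$-th smallest service time. An *i.i.d. deadline policy* ignores the ACKs and uses $X=Y$.

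**Proposition 1.** *For a memoryless policy with $\mathbb E[X^2]<\infty$ and $\mathbb P(T_n\le X)>0$,*
$$\bar\Delta_n=\frac{\mathbb E[X^2]}{2\,\mathbb E[X]}+\frac{\mathbb E[\min\{T_n,X\}]}{\mathbb P(T_n\le X)}.\tag{6}$$

*Proof.* See Appendix A. ∎

Equation (6) is a compact, general form of the quantity computed in [5]. A counterpart for two blocklengths is [9, Lemma 4].

An *$(s,p)$-device* has service time $s\in[1,D]$ with probability $p\in(0,1]$, and $\infty$ otherwise. By (6) with $X=s$, it satisfies
$$\Delta_n^\star\le\frac sp\Big(1+\frac p2\Big).\tag{7}$$

### B. Lower Bounds for Causal Policies

Define
$$\ell_n=\inf_{d\le D:\,F_n(d)>0}\frac{\mathbb E[\min\{T_n,d\}]}{F_n(d)},\qquad h_n=\frac1{\mathbb E[1/T_n]}.$$
These are the optimal restart time of [11] and the harmonic mean of $T_n$. They satisfy $\ell_n\ge h_n\ge1$. The first inequality is from [12, Sec. 5.3], and we recall a short proof in Appendix B. For a dropping policy, let
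$$A=\limsup_{\tau\to\infty}\frac1{2\tau}\,\mathbb E\sum_{j\le J}\tilde X_j^2 .$$

**Proposition 2.** *Every dropping policy satisfies $\bar\Delta_n\ge\ell_n+A$ and $A\ge1/2$. In particular, $\Delta_n^\star\ge\ell_n+1/2\ge h_n+1/2$.*

*Proof.* See Appendix B. ∎

Thus long transmissions are paid for by every device. The next result shows how often they are needed. Let $R_s(\tau)$ be the number of updates whose transmission time reaches $s$ by time $\tau$.

**Proposition 3.** *Suppose that the population contains $M$ $(s,p)$-devices, each with average AoI at most $B<\infty$. Then*
$$\liminf_{\tau\to\infty}\frac{\mathbb E[R_s(\tau)]}{\tau}\ge\frac{1-p/2}{pB\,\big(1+(1-p)/M\big)}.\tag{8}$$
*This holds for all dropping policies and for all pausing policies of Section IV.*

*Proof.* See Appendix C. ∎

For $M=1$, the right side of (8) is $1/(2pB)$, as (5) would give. For large $M$ and small $p$ it is nearly twice as large, because ACKs cannot make the deliveries to many independent devices regular at once. This factor is needed for the sharp constant below.

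### C. Stretch of Fixed and Exponential Deadlines

**Proposition 4.** *Restrict the infimum in (1) to the policies $X=\min\{Y,T_N(K)\}$ with $1\le K\le N$.*

1. *If $Y$ ranges over all constants, the resulting value is exactly $D$.*
2. *If $Y-1$ ranges over all exponential distributions, the resulting value is at least $1+(D-1)^2/(D\ln D)$.*

*Proof.* See Appendix D. ∎

### D. Stretch of Lomax Deadlines

For $\beta\ge1$, let the deadline $Y\in[1,D]$ satisfy
$$\mathbb P(Y\ge s)=\frac1{1+\beta(s-1)},\qquad 1\le s\le D.\tag{9}$$
When $\beta$ is large, most deadlines are close to $1$, but every time scale up to $D$ is visited.

**Proposition 5.** *Let $\beta\ge 1$, $L=\ln(1+\beta(D-1))$, and $\rho=\beta+L$. If*
$$\rho(\rho-1)\ge\frac23(D-1)+L+\frac{2L(L-1)}{3\beta},\tag{10}$$
*then the i.i.d. deadlines (9) give $\bar\Delta_n\le\rho\,(h_n+1/2)\le\rho\,\Delta_n^\star$ for every device of every population.*

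*Proof.* See Appendix E. ∎

### E. Optimal Worst-Case Stretch

**Theorem 1.** *For every $D>1$,*
$$\sqrt{\frac{2D}3}\ \le\ \frac12+\sqrt{\frac14+\frac{2D-2-\ln D}{3}}\ \le\ \rho_{\rm drop}(D)\ \le\ \sqrt{\frac{2D}3}+2.\tag{11}$$
*Moreover, as $D\to\infty$,*
$$\rho_{\rm drop}(D)=\sqrt{\frac{2D}3}+\frac12+O\Big(\frac{\ln D}{\sqrt D}\Big).\tag{12}$$
*Each of the two upper bounds is achieved by the i.i.d. deadlines (9), with $\beta$ depending only on $D$.*

*Proof.* See Appendix F. ∎

Hence ACKs, memory, and knowledge of the population together improve the worst-case stretch of i.i.d. deadlines by an additive amount that vanishes as $D\to\infty$.

### F. Random Deadlines for a Given Population

Theorem 1 concerns the worst population. Up to a constant factor, i.i.d. deadlines also suffice for each individual population.

**Theorem 2.** *Fix a population, a dropping policy with finite average AoIs $\bar\Delta_1,\dots,\bar\Delta_N$, and $\varepsilon>0$. There is an i.i.d. deadline policy under which every device $n$ has average AoI at most $(5+\varepsilon)\bar\Delta_n$.*

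*Proof.* See Appendix G. ∎

By Proposition 4 and Theorem 1, neither fixed nor shifted exponential deadlines have this property with any factor independent of $D$.

## IV. Analysis of Stretch with Paused Updates

Under a *pausing policy*, the AP may generate an update at any time and may return to an earlier one. It transmits at most one update at a time, switches finitely often in bounded intervals, and acts causally. Device $n$ decodes update $j$ when the *accumulated* transmission time of that update reaches $T_{n,j}$. The devices therefore store partial receptions, and $D$ refers to transmission time rather than elapsed time. We define $\rho_{\rm pause}(D)$ as in (1), with the infimum over pausing policies and the same $\Delta_n^\star$.

Let $\Lambda=1+\ln D$, and consider the following *newest-first policy* with load $\sigma\in(0,1)$. Updates are generated by a Poisson process of rate $\sigma/\Lambda$. Each receives an independent transmission budget $Y\in[1,D]$ with $\mathbb P(Y\ge s)=1/s$ for $1\le s\le D$, so that $\mathbb E[Y]=\Lambda$. The AP always transmits the newest update whose budget is not exhausted, and idles if there is none. The budgets give equal time to all scales, as in [11]. The service order ensures that a long transmission never delays a fresher update.

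**Theorem 3.** *For every $D>1$,*
$$1+\ln D\ \le\ \rho_{\rm pause}(D)\ \le\ \big(1+\sqrt{1+\ln D}\big)^2.\tag{13}$$
*The upper bound is achieved by the newest-first policy with $\sigma=\sqrt\Lambda/(1+\sqrt\Lambda)$. With $\sigma=\Lambda/(\Lambda+2)$ instead, the average AoI of every device is at most $3+\ln D$ times its value under the best constant transmission time for that device.*

*Proof.* See Appendix H. ∎

## V. Performance Evaluation and Discussions

Table I evaluates the bounds above. Lower bounds are rounded down and upper bounds are rounded up. The Lomax row uses $\beta=3.5$, $16.9$, and $68.8$, which satisfy (10) for the respective values of $D$.

**Table I. Worst-case stretch.**

| Policy class | $D=10^2$ | $D=10^3$ | $D=10^4$ |
|---|---|---|---|
| Best fixed deadline and $K$ | $100$ | $1000$ | $10000$ |
| Best exponential deadline and $K$ | $\ge22.2$ | $\ge145$ | $\ge1086$ |
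| Lomax deadline | $\le9.36$ | $\le26.64$ | $\le82.25$ |
| Best dropping policy | $\ge8.54$ | $\ge26.26$ | $\ge82.12$ |
| Newest-first policy | $\le11.35$ | $\le14.54$ | $\le17.61$ |
| Best pausing policy | $\ge5.60$ | $\ge7.90$ | $\ge10.21$ |

The sharp constant in Theorem 1 is approached by large populations with very lossy links. The order $\sqrt D$, however, already appears with two devices. If $T_2\ge s$ always, then each delivery to device 2 needs a transmission of length at least $s$. By (5) and Proposition 2, every dropping policy then satisfies
$$\bar\Delta_1\bar\Delta_2\ge s^2/4 .$$
For deterministic service times $1$ and $D$, this and (7) force a stretch of at least $\sqrt D/3$. Now take unit-rate shifted exponential service times with shifts $1$ and $D/2$, where values above $D$ count as losses. By (6), $\Delta_1^\star=O(1)$ and $\Delta_2^\star=O(D)$, so the optimal stretch is again of order $\sqrt D$.

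Within the shifted exponential family, it is the difference in shifts that matters. Suppose that $D\ge2$ and that all devices have shift $1$ and arbitrary rates $\lambda_n$. Then $\mathbb E[\min\{T_n,d\}]=1+F_n(d)/\lambda_n$ for $1\le d\le D$, so $\ell_n\ge1+1/\lambda_n$. The choice $X=2$ gives
$$\bar\Delta_n=1+\frac1{1-e^{-\lambda_n}}+\frac1{\lambda_n}\le2+\frac2{\lambda_n}\le2\Delta_n^\star .$$
This is consistent with the good performance of fixed deadlines in [5], where the shift is common to all devices.

Finally, the average AoI and the average peak AoI follow similar trends in [5], but they separate under heterogeneity. For i.i.d. deadlines, the average peak AoI is the mean time between deliveries plus the mean successful service time [5]. With $\beta=1$ in (9), it equals
$$\frac{\mathbb E[Y]}{\mathbb P(T_n\le Y)}+\mathbb E[T_n\mid T_n\le Y]=\big(\Lambda+F_n(D)\big)h_n\le(2+\ln D)\,h_n .$$
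By (15) in Appendix B, no dropping policy delivers to device $n$ at a mean rate above $1/h_n$. The peak metric thus loses at most a logarithmic factor, and it hides the cost of long transmissions.

## VI. Conclusions

For independent service times in $[1,D]\cup\{\infty\}$, we determined the worst-case AoI stretch of multicast with dropped updates up to a vanishing additive term. It is $\sqrt{2D/3}+1/2+o(1)$, and i.i.d. Lomax deadlines attain it, whereas fixed deadlines lose a factor $D$. Allowing updates to be paused reduces the loss to $(1+o(1))\ln D$. We have not determined the best constant in Theorem 2, the second-order term in Theorem 3, or the sharp constant for shifted exponential populations.

## Appendix

### A. Proof of Proposition 1

Put $S_j=\mathbf 1\{T_{n,j}\le X_j\}$, $q=\mathbb E[S_j]$, and $m=\mathbb E[\min\{T_n,X\}]$. By (2), $a_{j+1}=X_j+(1-S_j)a_j$. The variables $a_j$ and $\mathbf 1\{j\le J\}$ are jointly independent of $(X_j,T_{n,j})$. Summing over the complete transmissions $1,\dots,J$ gives
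$$\mathbb E\int_0^{t_{J+1}}\Delta_n(t)\,dt=\tfrac12\mathbb E[J]\,\mathbb E[X^2]+m\,\mathbb E\sum_{j\le J}a_j,$$
$$q\,\mathbb E\sum_{j\le J}a_j=\mathbb E[J]\,\mathbb E[X]-\mathbb E[a_{J+1}].$$
The elementary renewal theorem gives $\mathbb E[J]/\tau\to1/\mathbb E[X]$. Both $a_{J+1}$ and the integral of $\Delta_n$ over $[\tau,t_{J+1}]$ are at most $(a_J+X_J)^2$. It remains to show that this square has mean $o(\tau)$.

We have $a_j=\sum_{i<j}X_i\prod_{i<k<j}(1-S_k)$. Reversing the indices shows that $a_j$ is stochastically dominated by $\sum_{i\ge1}X_i\prod_{k<i}(1-S_k)$. The $L^2$ norm of this sum is at most $\|X\|_2\sum_{i\ge0}(1-q)^{i/2}<\infty$. The variables $(a_j+X_j)^2$ are therefore uniformly integrable, so their maximum over $j\le\tau+1$ has mean $o(\tau)$. This proves (6).

### B. Proof of Proposition 2

For $d\le D$ with $F_n(d)>0$, let $x_d=\mathbb E[T_n\mid T_n\le d]$. Then
$$x_d\le\mathbb E[\min\{T_n,d\}]\le d,\qquad \mathbb E\Big[\frac{\mathbf 1\{T_n\le d\}}{T_n}\Big]\ge\frac{F_n(d)}{x_d},\tag{14}$$
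where the last step is Jensen's inequality. Hence $\ell_n\ge h_n$.

Let $\mathcal G_j$ be the $\sigma$-field generated by the seed and all service times except $T_{n,j}$. Let $V_j$ be the minimum of $D$ and the value that $\tilde X_j$ would take if $T_{n,j}$ were infinite. Both $a_j$ and $V_j$ are $\mathcal G_j$-measurable. Until device $n$ acknowledges update $j$, the AP acts as it would if $T_{n,j}=\infty$. Therefore
$$\{T_{n,j}\le\tilde X_j\}=\{T_{n,j}\le V_j\},\qquad \tilde X_j\ge\min\{T_{n,j},V_j\}.$$
Since $T_{n,j}$ is independent of $\mathcal G_j$,
$$\mathbb E\big[\min\{T_{n,j},\tilde X_j\}\mid\mathcal G_j\big]\ge\ell_nF_n(V_j)=\ell_n\,\mathbb P(T_{n,j}\le\tilde X_j\mid\mathcal G_j).\tag{15}$$
Multiplying by $a_j$, summing over $j$, and using (3) and (4), we get
$$I_n(\tau)\ge\tfrac12\,\mathbb E\sum_{j\le J}\tilde X_j^2+\ell_n\big(\tau-\mathbb E[\Delta_n(\tau)]\big).$$
If $\bar\Delta_n<\infty$, then (5) yields $\bar\Delta_n\ge A+\ell_n$. Otherwise this inequality is trivial. Finally, $\tilde X_j\ge1$ for $j<J$ and $\sum_j\tilde X_j=\tau$. Hence $\sum_j\tilde X_j^2\ge\tau-1$, and $A\ge1/2$.

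### C. Proof of Proposition 3

Label the $M$ devices by $m=1,\dots,M$. Let $W_m(t)$ be the time since device $m$ last decoded any update, or $t$ if it has decoded none. Then $W_m(t)\le\Delta_m(t)$. Put $W=M^{-1}\sum_mW_m$ and $I=\mathbb E\int_0^\tau W(t)\,dt$, so that $I\le(B+o(1))\tau$.

These devices can decode only when some update reaches transmission time $s$, and different updates do so at different instants. Below, $\sum_j$ runs over the $R_s(\tau)\le\tau$ updates that reach $s$ by time $\tau$. For such an update $j$, let $w_{m,j}$ and $y_j$ be the values of $W_m$ and $W$ just before that instant. With $\xi_{m,j}=\mathbf 1\{T_{m,j}=s\}$, the process $W$ then falls by
$$\delta_j=\frac1M\sum_m\xi_{m,j}w_{m,j}.$$

The variables $\xi_{1,j},\dots,\xi_{M,j}$ affect no ACK before that instant. Condition on the seed and on all other service times. This fixes whether and when update $j$ reaches $s$, and it fixes all $w_{m,j}$, while the $\xi_{m,j}$ remain i.i.d. Bernoulli$(p)$. The conditional first and second moments of $\delta_j$ are thus
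$$p\,y_j\qquad\text{and}\qquad p^2y_j^2+\frac{p(1-p)}{M^2}\sum_mw_{m,j}^2.\tag{16}$$

Since $W(0)=0$ and $W$ has slope one between jumps,
$$\int_0^\tau W(t)\,dt=\frac{W(\tau)^2}2+\sum_j\Big(y_j\delta_j-\frac{\delta_j^2}2\Big),\qquad\sum_j\delta_j=\tau-W(\tau).\tag{17}$$
In the same way, $\int_0^\tau W_m(t)\,dt\ge\frac12\sum_j\xi_{m,j}w_{m,j}^2$. Taking expectations and averaging over $m$ gives
$$\frac p{2M}\,\mathbb E\sum_j\sum_mw_{m,j}^2\le I.$$
Combining this with (16) and the first identity in (17), we obtain
$$\Big(1+\frac{1-p}M\Big)I\ge p\Big(1-\frac p2\Big)\,\mathbb E\sum_jy_j^2.\tag{18}$$

As $0\le\delta_j\le y_j$, (17) also gives $\mathbb E[W(\tau)]\le\sqrt{2I}=o(\tau)$. By (16) and the second identity in (17), $p\,\mathbb E\sum_jy_j=\tau-o(\tau)$. The Cauchy–Schwarz inequality now yields
$$\mathbb E[R_s(\tau)]\cdot\mathbb E\sum_jy_j^2\ge\frac{(\tau-o(\tau))^2}{p^2}.$$
Together with (18) and $I\le(B+o(1))\tau$, this proves (8).

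### D. Proof of Proposition 4

Let device 1 be a $(1,p)$-device and device 2 a $(D,p)$-device, with $p<1$. On the event $T_1=\infty$, we have $\min\{T_n,X\}\ge\min\{Y,D\}$ for both $n$ and for both values of $K$. Also, $\mathbb P(T_1\le X)\le p$ and $\mathbb P(T_2\le X)\le p\,\mathbb P(Y\ge D)$.

If $\mathbb P(Y\ge D)=0$, then device 2 is never served and the stretch is infinite. Otherwise, by (6) and (7), the stretch is at least
$$\frac{1-p}{1+p/2}\ \mathbb E[\min\{Y,D\}]\ \max\Big\{1,\frac1{D\,\mathbb P(Y\ge D)}\Big\}.\tag{19}$$
The first factor does not depend on the policy and tends to one as $p\to0$.

For a constant $Y\ge D$, the product of the other two factors is $D$. Conversely, in any population, $Y=D$ and $K=N$ give
$$\bar\Delta_n\le\frac D2+\frac D{F_n(D)}\le D\Big(\frac12+h_n\Big)\le D\,\Delta_n^\star,$$
where we used (6), $\mathbb E[1/T_n]\le F_n(D)$, and Proposition 2. This proves part 1.

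Now let $Y-1$ be exponential with rate $z/(D-1)$. Then $\mathbb P(Y\ge D)=e^{-z}$, and
$$\mathbb E[\min\{Y,D\}]=g(z):=1+(D-1)\frac{1-e^{-z}}z .$$
The function $g(z)$ decreases, while $e^zg(z)$ increases. Hence $g(z)\max\{1,e^z/D\}$ is smallest at $z=\ln D$, where it equals $1+(D-1)^2/(D\ln D)$. Part 2 follows from (19).

### E. Proof of Proposition 5

Integrating (9) gives
$$\mathbb E[Y]=1+\frac L\beta=\frac\rho\beta,\qquad\frac{\mathbb E[Y^2]}2=\frac12+\frac{D-1}\beta+\Big(1-\frac1\beta\Big)\frac L\beta .$$
It follows that
$$\frac{\mathbb E[Y^2]}{2\,\mathbb E[Y]}+\mathbb E[Y]=\frac32+\frac1\rho\Big(D-1+\frac{3L}2+\frac{L(L-1)}\beta\Big)\le\frac{3\rho}2,\tag{20}$$
where the inequality is equivalent to (10).

Let $\psi(u)=u/(\beta-(\beta-1)u)$, which is convex on $[0,1]$ because $\beta\ge1$. For every $s\in[1,D]\cup\{\infty\}$, we have $\mathbb P(Y\ge s)=\psi(1/s)$. By Jensen's inequality,
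$$\mathbb P(T_n\le Y)=\mathbb E[\psi(1/T_n)]\ge\psi(1/h_n)=\frac1{1+\beta(h_n-1)}.$$
Substituting this into (6), and using $\min\{T_n,Y\}\le Y$ and (20), we get
$$\bar\Delta_n\le\frac{\mathbb E[Y^2]}{2\,\mathbb E[Y]}+\mathbb E[Y]+\rho\,(h_n-1)\le\rho\Big(h_n+\frac12\Big).$$
Proposition 2 completes the proof.

### F. Proof of Theorem 1

Write $x=\sqrt{2D/3}$, so that $x>0.8$ and $\ln D=\ln(3/2)+2\ln x$.

*Lower bound.* Choose $p$, $M$, and a grid $1=s_0<s_1<\dots<s_G=D$. The population consists of one $(1,1)$-device and, for each $k=0,\dots,G$, $M$ devices of type $(s_k,p)$. Suppose that a policy has finite stretch $\rho$. By (7) and Proposition 3,
$$\liminf_{\tau\to\infty}\frac{\mathbb E[R_{s_k}(\tau)]}\tau\ge\frac\gamma{\rho s_k},\qquad\gamma=\frac{1-p/2}{(1+p/2)(1+1/M)}.\tag{21}$$
Put $b_k=\int_{s_{k-1}}^{s_k}(s-\frac12)\,ds$. For $v\ge1$, we have $v^2/2=v/2+\int_1^v(s-\frac12)\,ds$. Only the last $\tilde X_j$ can be smaller than one, so
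$$\frac12\sum_{j\le J}\tilde X_j^2\ge\frac{\tau-1}2+\sum_{k=1}^Gb_kR_{s_k}(\tau).$$
The $(1,1)$-device has $\ell_n=1$ and $\Delta_n^\star\le3/2$. Proposition 2 and (21) therefore give
$$\frac{3\rho}2\ge1+A\ge\frac32+\frac\gamma\rho\sum_{k=1}^G\frac{b_k}{s_k}.$$
Thus every dropping policy for this population has $\rho\ge1$ and $\rho(\rho-1)\ge\frac23\gamma\sum_kb_k/s_k$.

Let $p\to0$, $M\to\infty$, and the mesh of the grid tend to zero. Then $\gamma\to1$, and the sum tends to $\int_1^D(1-\frac1{2s})\,ds=D-1-\frac12\ln D$. Solving the quadratic inequality gives the second inequality in (11).

For the first inequality, note that $2+\ln D\le\ln(3/2)+2x\le3x$. The expression under the second square root in (11) is therefore at least $(x-\frac12)^2$.

*Upper bound for every $D$.* The function $\beta\mapsto\beta+\ln(1+\beta(D-1))$ increases continuously from $0$ to $\infty$. Choose $\beta$ so that its value is $\rho=x+2$. Its value at $\beta=1$ is $1+\ln D\le1+\ln(3/2)+2x/e\le\rho$. Hence $\beta\ge1$ and $L\le x+1$.

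We next show that $L\le3\beta$. Put $y=3\rho/4>3/2$, so that $D=\frac83(y-\frac32)^2$. The maximum of $(y-\frac32)^2e^{-y/2}$ over $y\ge\frac32$ is $16e^{-11/4}<\frac98$. Therefore
$$\frac{\rho D}4=\frac89\,y\Big(y-\frac32\Big)^2\le ye^{y/2}\le e^y-1.$$
This gives $\rho/4+\ln(1+\rho(D-1)/4)\le\rho$. Hence $\beta\ge\rho/4$, that is, $L\le3\beta$.

The right side of (10) is now at most
$$x^2+L+2\max\{L-1,0\}\le x^2+3x+1<\rho(\rho-1),$$
and Proposition 5 gives the last inequality in (11).

*Upper bound for large $D$.* Choose $\beta$ so that $\rho>1$ and $\rho(\rho-1)=2D/3+3\ln D$. For large $D$, we have $L\le\ln(1+\rho D)\le2\ln D$. Hence $\beta=\rho-L\ge1$ and $L^2/\beta\to0$, so (10) holds for all large $D$. Both this $\rho$ and the sharper lower bound in (11) equal $x+\frac12+O(\ln D/\sqrt D)$, which proves (12).

### G. Proof of Theorem 2

Run the given policy up to a horizon $\tau\ge1$. Define a bounded deadline $Y$ by pooling its transmission times:
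$$\mathbb P(Y\in\cdot)=\frac1{\mathbb E[J]}\,\mathbb E\sum_{j\le J}\mathbf 1\{\max\{\tilde X_j,1\}\in\cdot\}.$$
The maximum changes at most the last term. Hence, by (3),
$$\tau\le\mathbb E[J]\,\mathbb E[Y]\le\tau+1,\qquad\mathbb E[J]\,\mathbb E[Y^2]\le2I_n(\tau)+1 .$$

Let $T_n'$ be an independent copy of $T_n$. For $v\le D$, symmetry gives
$$\mathbb E[F_n(\min\{T_n,v\})]=\mathbb P(T_n'\le T_n,\ T_n'\le v)\ge\tfrac12\,\mathbb P(\min\{T_n,T_n'\}\le v)\ge\tfrac12F_n(v).$$
Apply this conditionally on $\mathcal G_j$ with $v=V_j$, in the notation of Appendix B. We obtain $\mathbb E[F_n(\tilde X_j)]\ge\frac12\mathbb P(T_{n,j}\le\tilde X_j)$. Summing over $j$ gives
$$\mathbb E[J]\,\mathbb E[F_n(Y)]\ge\tfrac12\,\mathbb E[Q_n(\tau)].$$
By (6), the average AoI of device $n$ under i.i.d. copies of $Y$ is at most
$$\frac{\mathbb E[Y^2]}{2\,\mathbb E[Y]}+\frac{\mathbb E[Y]}{\mathbb E[F_n(Y)]}\le\frac{I_n(\tau)+1/2}\tau+\frac{2(\tau+1)}{\mathbb E[Q_n(\tau)]}.$$
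By (5), the limit superior of the right side is at most $5\bar\Delta_n$. The distribution of $Y$ does not depend on $n$, and there are finitely many devices. A single sufficiently large $\tau$ therefore works for all of them.

### H. Proof of Theorem 3

*Lower bound.* Use the population of Appendix F. Inequality (21) also holds for a pausing policy with finite stretch $\rho$. The total transmission time up to $\tau$ is at most $\tau$, so
$$R_1(\tau)+\sum_{k=1}^G(s_k-s_{k-1})R_{s_k}(\tau)\le\tau .$$
By (21), $\rho\ge\gamma\big(1+\sum_k(s_k-s_{k-1})/s_k\big)$. Taking the same limits as in Appendix F gives $\rho_{\rm pause}(D)\ge1+\ln D$.

*Upper bound.* For $u>0$, let $C(u)$ be the first time at which device $n$ holds an update generated at or after $u$. Then $\Delta_n(t)=\int_0^t\mathbf 1\{C(u)>t\}\,du$. By Fubini's theorem,
$$I_n(\tau)\le\int_0^\tau\mathbb E[C(u)-u]\,du.\tag{22}$$

Fix $d\le D$ with $F_n(d)>0$, and put $q_d=\mathbb E[\mathbf 1\{T_n\le d\}/T_n]$. Call an update *good* if its service time at device $n$ is at most both $d$ and its budget. Good updates form a Poisson process of rate $q_d\sigma/\Lambda$. The first good update after $u$ is thus generated after a mean time $\Lambda/(\sigma q_d)$. Its service time has mean
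$$\frac1{q_d}\,\mathbb E\Big[T_n\cdot\frac1{T_n};\ T_n\le d\Big]=\frac{F_n(d)}{q_d}.$$

This update is interrupted only by later updates, which are independent of it. Each arrival during its own transmission starts an $M/G/1$ busy period with load $\sigma$ and mean job size $\Lambda$. Such a busy period has mean length $\Lambda/(1-\sigma)$ [13]. Accumulating $v$ units of transmission therefore takes mean time
$$v+v\cdot\frac\sigma\Lambda\cdot\frac\Lambda{1-\sigma}=\frac v{1-\sigma}.$$
Since $C(u)$ is no later than the decoding time of this update, (22) gives
$$\bar\Delta_n\le\frac1{q_d}\Big(\frac\Lambda\sigma+\frac{F_n(d)}{1-\sigma}\Big).\tag{23}$$

Take $d=D$, so that $1/q_d=h_n$, and take $\sigma=\sqrt\Lambda/(1+\sqrt\Lambda)$. Then (23) and Proposition 2 give $\bar\Delta_n\le(1+\sqrt\Lambda)^2h_n\le(1+\sqrt\Lambda)^2\Delta_n^\star$, which proves (13).

For $\sigma=\Lambda/(\Lambda+2)$, (23) and (14) give, for every admissible $d$,
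$$\bar\Delta_n\le(\Lambda+2)\,\frac{1+F_n(d)/2}{q_d}\le(\Lambda+2)\Big(\frac{\mathbb E[\min\{T_n,d\}]}{F_n(d)}+\frac d2\Big).$$
By (6), the last bracket is the average AoI under $X=d$, and constants $d>D$ do no better than $d=D$. This proves the final claim.
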